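# Target Networks in Finite Horizon Linear Q-learning: Stability, Sample Complexity and an Application to Discounted Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with linear function approximation can diverge. One remedy is to fix a horizon $H$ and train a separate weight vector for each stage, all at once, so that no estimate bootstraps from itself. The guarantees for this method have, however, been asymptotic. We show that it needs exponentially many samples in $H$, whatever the step-size schedule and iterate averaging, on a seven-state problem with no approximation error. We then determine how much a soft target network helps. If the target moves at $\beta\le1$ times the learning rate, the worst-case sample complexity under Bellman completeness is $\exp(\Theta(\beta^2H))$, up to factors polynomial in $H$ and $1/\beta$. For discounted problems, the same analysis shows that the largest stable ratio is of order $\sqrt{1-\gamma}$.

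## 1 Introduction

In a Markov decision process (MDP), an agent observes a state, picks an action, collects a reward and moves to a random next state. When only sampled transitions are available, the optimal action values can be estimated by Q-learning. This algorithm moves its estimate towards a target built from its own estimate at the next state. With linear features and off-policy data it may diverge [3]. The combination of function approximation, bootstrapping and off-policy data is known as the deadly triad.

We first review the usual remedy, which is to compute targets from a delayed copy of the weights, called a target network. Finite-sample guarantees for targets that stay frozen over long periods are given in [1, 5, 18], and the stabilising effect of infrequent updates is analysed in [9]. A common alternative is the soft update of [12], in which the target is a moving average of the weights. Soft updates are shown to converge for on-policy evaluation in [10]. The off-policy analyses in [4, 19] use two timescales, so that the ratio of the target rate to the learning rate tends to zero. For the unmodified algorithm, [11] gives a stability criterion in terms of a joint spectral radius.

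A second remedy is to remove the feedback loop. One keeps an estimate for each number of remaining decisions, lets each bootstrap from the previous one, and updates all of them together. Convergence is proved in [16] for the tabular case, in [7] for linear features under additional assumptions, and in [14] for a related chain of estimators. These results leave open whether simultaneous training is efficient. To our knowledge, it is not known whether polynomially many samples suffice even under Bellman completeness and good coverage, where fitted value iteration is efficient [13]. The exponential lower bound of [17] does not apply there, since its instances are not Bellman complete.

We answer this question, and we determine how slowly a soft target has to move. Let $\beta$ be the ratio of the target rate to the learning rate, and hold the conditioning of the features fixed. Our contributions are the following.

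- Without a target network, the worst-case sample complexity is $\exp(\Theta(H))$. The lower bound covers every deterministic step-size sequence in $[0,1]$ shared by the stages, and every weighted average of the iterates.
- With a soft target, it is $\exp(\Theta(\beta^2H))$ up to factors polynomial in $H$ and $1/\beta$. For $\beta\ge1/\mathrm{poly}(H)$, it is therefore polynomial exactly when $\beta=O(\sqrt{(\log H)/H})$.
- With discount factor $\gamma$, a ratio $\beta\le c\sqrt{1-\gamma}$ gives convergence on a single timescale, with no projection or regularisation. A ratio $\beta\ge C\sqrt{1-\gamma}$ can give divergence.

Section 2 describes the setting and Section 3 the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats discounted problems, and Section 7 concludes.

## 2 Preliminaries

The state and action sets are finite. We index a stage by the number $h\in\{1,\dots,H\}$ of decisions that remain. At stage $h$, a pair $(s,a)$ produces a reward $R\in[-1,1]$ and a next state $s'$, whose joint law may depend on $h$. The optimal Q-values satisfy
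$$Q^*_0=0,\qquad Q^*_h(s,a)=\mathbb E\big[R+\max_{a'}Q^*_{h-1}(s',a')\mid s,a\big].$$

Stage $h$ has features $\phi_h(s,a)\in\mathbb R^d$ and a sampling distribution $\mu_h$ on pairs. We set $\phi_0=0$ and define
$$V_h(s;w)=\max_a\phi_h(s,a)^\top w,\qquad |w|_h=\max_{s,a}|\phi_h(s,a)^\top w|,\qquad \Sigma_h=\mathbb E_{\mu_h}[\phi_h\phi_h^\top].$$
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|w\|_\Sigma^2=w^\top\Sigma w$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1 (coverage).** For all $h\ge1$, $\|\phi_h(s,a)\|\le1$ and $\Sigma_h\succeq\lambda I$, where $\lambda\in(0,1]$.

**Assumption 2 (Bellman completeness).** For every $h\ge1$ and $w$, there is a vector $\mathcal T_h(w)$ such that
$$\phi_h(s,a)^\top\mathcal T_h(w)=\mathbb E[R+V_{h-1}(s';w)\mid s,a]\quad\text{for all }(s,a).$$

**Proposition 1.** *For $h\ge1$ we have $\sqrt\lambda\|w\|\le\|w\|_{\Sigma_h}\le|w|_h\le\|w\|$, and*
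$$|\mathcal T_h(w)-\mathcal T_h(w')|_h\le|w-w'|_{h-1},\qquad|\mathcal T_h(0)|_h\le1.$$
*The vectors $\theta_0^*=0$ and $\theta^*_h=\mathcal T_h(\theta^*_{h-1})$ satisfy $Q^*_h=\phi_h^\top\theta_h^*$ and $|\theta^*_h|_h\le h$.*

*Proof.* The norm inequalities follow from Assumption 1. The bounds on $\mathcal T_h$ hold because maxima and expectations are nonexpansive in the sup norm and $|R|\le1$. The last claim follows by induction on $h$. ∎

## 3 Finite Horizon Q-learning with Soft Targets

At iteration $t$, stage $h$ receives a probability vector $\hat\mu_h^t$ on pairs, and a fresh outcome $(R,s')$ for each pair of positive weight. We consider two schemes.

- Under *synchronous* sampling, $\hat\mu^t_h=\mu_h$.
- Under *single-sample* sampling, $\hat\mu_h^t$ is the point mass at a pair drawn from $\mu_h$.

Draws are independent across iterations, stages and pairs.

> **Algorithm 1**
>
> **Input:** deterministic step-sizes $\alpha_t\in[0,1]$; a ratio $\beta\in(0,1]\cup\{\infty\}$; deterministic weights $\omega_0,\dots,\omega_T\ge0$ with sum 1.
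>
> **Initialization:** $\theta_h^0=w_h^0=0$ for all $h$, and $w_0^t=0$ for all $t$.
>
> **For** $t=0,\dots,T-1$, and all $h=1,\dots,H$ simultaneously:
> $$\theta_h^{t+1}=\theta_h^t+\alpha_t\sum_{s,a}\hat\mu_h^t(s,a)\,\phi_h(s,a)\big[R+V_{h-1}(s';w_{h-1}^t)-\phi_h(s,a)^\top\theta_h^t\big],\tag{1}$$
> $$w_h^{t+1}=w_h^t+\beta\alpha_t(\theta_h^t-w_h^t).\tag{2}$$
> If $\beta=\infty$, replace (2) by $w_h^{t+1}=\theta_h^{t+1}$.
>
> **Output:** $\hat\theta=\sum_t\omega_t\theta_H^t$.

The case $\beta=\infty$ has no target network and is the simultaneous recursion of [7, 16]. We write
$$\bar\beta=\min(\beta,1),\qquad \mathrm{Err}=|\hat\theta-\theta^*_H|_H.$$

## 4 Proof of Stability and Convergence

In this section Assumptions 1 and 2 hold, the step-size is a constant $\alpha>0$, and either sampling scheme may be used. Let $\mathcal F_t$ be generated by the draws before iteration $t$. For a random vector $X$ belonging to stage $h$, put $[\![X]\!]=(\mathbb E|X|_h^2)^{1/2}$.

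The weights lag behind their moving target, and bounding this lag directly loses a factor $1+O(\beta)$ per stage. We reduce the loss to $1+O(\beta^2)$ by also tracking how fast the errors vary in time. We begin with a single update.

**Proposition 2.** *Let $w=w_{h-1}^t$ and let $\vartheta$ be $\mathcal F_t$-measurable. Then*
$$\mathbb E\big[\|\theta_h^{t+1}-\vartheta\|^2\mid\mathcal F_t\big]\le(1-\alpha\lambda)\|\theta_h^t-\vartheta\|^2+\alpha|\mathcal T_h(w)-\vartheta|_h^2+\alpha^2(1+|w|_{h-1})^2.$$

*Proof.* Put $x=\theta_h^t-\vartheta$, $e=\theta_h^t-\mathcal T_h(w)$ and $\Sigma=\Sigma_h$. Given $\mathcal F_t$ and $(s,a)$, the bracket in (1) has mean $-\phi_h(s,a)^\top e$ and variance at most $(1+|w|_{h-1})^2$. So the sum in (1) has mean $-\Sigma e$. By Jensen's inequality, its second moment is at most $\|e\|_\Sigma^2+(1+|w|_{h-1})^2$. Expand the square and use $\alpha^2\le\alpha$, Proposition 1, and
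$$2x^\top\Sigma e=\|x\|_\Sigma^2+\|e\|_\Sigma^2-\|x-e\|_\Sigma^2.\qquad∎$$

Fix $b,\nu\in(0,1/2]$ and let $f(n)=1-(1-\nu b)^n$. Call a sequence $(u^t)$ in a normed space **$(M,t_0)$-slow** if
$$\|u^t\|\le M\quad\text{and}\quad\|u^{t+n}-u^t\|\le Mf(n)\qquad\text{for all }t\ge t_0,\ n\ge0.$$

The next lemma shows that a moving average improves the second bound by enough to absorb a perturbation. Its pairwise expansion comes from the analysis of Krasnosel'skii–Mann iterations [2, 6]. The use of a concave comparison function follows an idea from coupling proofs for diffusions [8].

**Lemma 1.** *Let $u$ be $(M,t_0)$-slow. For $t\ge t_0$, let*
$$y^{t+1}=(1-b)y^t+b(u^t+e^t),\qquad\|e^t\|\le\eta.$$
*If $k\ge0$ and $\eta+(1-b)^k\|y^{t_0}-u^{t_0}\|\le\nu^2M/4$, then $y$ is $((1+\nu^2/2)M,\ t_0+k)$-slow.*

*Proof.* Put $\bar b=1-b$, $\rho=1-\nu b$ and $g(n)=1-\bar b^n$, so that $g\ge f$. Redefine $u^t=u^{t_0}$ for all integers $t<t_0$. Since $f$ is increasing, the bounds on $u$ now hold for all $t$. Split $y=\bar y+\tilde y$, where
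$$\bar y^t=\sum_{j\ge1}b\bar b^{j-1}u^{t-j}.$$
Then $\tilde y^{t_0}=y^{t_0}-u^{t_0}$ and $\tilde y^{t+1}=\bar b\tilde y^t+be^t$.

Let $t\ge t_0+k$. We have $\|\bar y^t\|\le M$ and $\|\tilde y^t\|\le\nu^2M/4$, which gives the bound on $\|y^t\|$. Moreover,
$$\|\tilde y^{t+n}-\tilde y^t\|=\Big\|\sum_{i=1}^nb\bar b^{i-1}(e^{t+n-i}-\tilde y^t)\Big\|\le\tfrac12\nu^2Mg(n).\tag{3}$$
In the same way,
$$\bar y^{t+n}-\bar y^t=\sum_{i=1}^n\sum_{j\ge1}b^2\bar b^{i+j-2}\,(u^{t+n-i}-u^{t-j}).$$
Bound each difference by $M(1-\rho^{n-i+j})$ and sum the geometric series. This gives
$$\|\bar y^{t+n}-\bar y^t\|\le M\big[g(n)-\Lambda(\rho^n-\bar b^n)\big],\qquad\Lambda=\frac{b^2\rho}{(\rho-\bar b)(1-\bar b\rho)}.$$
The denominator equals $b^2\rho-\bar b\nu^2b^2$. Hence $\Lambda\ge1+\bar b\nu^2/\rho\ge1+\nu^2/2$. Since $\rho^n-\bar b^n=g(n)-f(n)\ge0$, we obtain
$$\|\bar y^{t+n}-\bar y^t\|\le(1+\tfrac12\nu^2)Mf(n)-\tfrac12\nu^2Mg(n).$$
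Adding (3) finishes the proof. ∎

We apply the lemma in the norm $[\![\cdot]\!]$, with
$$b=\beta\alpha,\qquad64\beta\lambda^{-3/2}\le\nu\le1/2.\tag{4}$$
For a given stage $h$, define
$$u^t=\mathcal T_h(w_{h-1}^t)-\theta_h^*,\qquad e^t=\theta_h^t-\mathcal T_h(w_{h-1}^t),\qquad y^t=w_h^t-\theta_h^*.$$
Then (2) is exactly the recursion of Lemma 1.

**Proposition 3.** *Assume (4), and let $w_{h-1}-\theta_{h-1}^*$ be $(M,t_0)$-slow. Suppose that*
$$(H+M)\sqrt{2\alpha/\lambda}\le\nu^2M/16,\tag{5}$$
*and that $k\ge0$ and $D$ satisfy*
$$[\![e^{t_0}]\!]\le D,\qquad[\![y^{t_0+k}-u^{t_0+k}]\!]\le D,\qquad(1-b)^kD\le\sqrt\lambda\,\nu^2M/16.\tag{6}$$
*Put $M'=(1+\nu^2/2)M$. Then $y$ is $(M',t_0+2k)$-slow, and $[\![\theta_h^t-\theta_h^*]\!]\le M'$ for $t\ge t_0+k$.*

*Proof.* By Proposition 1, $u$ is $(M,t_0)$-slow and $1+[\![w_{h-1}^t]\!]\le H+M$ for $t\ge t_0$. Put $E_t=(\mathbb E\|e^t\|^2)^{1/2}$ and $N=(H+M)\sqrt{2\alpha/\lambda}$. We have
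$$e^{t+1}=\big(\theta_h^{t+1}-\mathcal T_h(w_{h-1}^t)\big)-(u^{t+1}-u^t).$$
Apply Proposition 2 with $\vartheta=\mathcal T_h(w^t_{h-1})$ to the first term, and use $f(1)=\nu b$ for the second. For $t\ge t_0$,
$$E_{t+1}\le\sqrt{(1-\alpha\lambda)E_t^2+\tfrac12\alpha\lambda N^2}+\frac{\nu bM}{\sqrt\lambda}\le\Big(1-\frac{\alpha\lambda}4\Big)\max(E_t,N)+\frac{\nu bM}{\sqrt\lambda}.$$
Induction on $t$ yields
$$E_t\le(1-\alpha\lambda/4)^{t-t_0}D/\sqrt\lambda+N+4\beta\lambda^{-3/2}\nu M.$$
Condition (4) implies $\alpha\lambda/4\ge b$. So for $t\ge t_0+k$, each of the three terms is at most $\nu^2M/16$, by (6), (5) and (4) respectively.

This bounds $\theta_h^t-\theta_h^*=u^t+e^t$ as claimed. For $y$, apply Lemma 1 from time $t_0+k$ with $\eta=3\nu^2M/16$. ∎

We can now state the upper bound.

**Theorem 1.** *For every $\beta$ and every $\varepsilon\in(0,1]$, there is a constant step-size such that $[\![\theta_h^t-\theta_h^*]\!]\le\varepsilon$ for all $h$ and all*
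$$t\ \ge\ \frac{C_\lambda H^5\log(2H/\varepsilon)}{\bar\beta\,\varepsilon^2}\,\exp(C_\lambda\bar\beta^2H),$$
*where $C_\lambda$ depends only on $\lambda$. If $\beta\le\lambda^{3/2}/128$, it suffices that*
$$t\ \ge\ \frac{CH^5\log(2H/(\lambda\varepsilon))}{\beta\lambda\varepsilon^2}\,\exp(C\beta^2\lambda^{-3}H).\tag{7}$$

*Proof.* Suppose first that $\beta\le\lambda^{3/2}/128$. Put
$$\nu=\max\big(64\beta\lambda^{-3/2},(4H)^{-1/2}\big),\quad\Gamma=(1+\nu^2/2)^H,\quad M_0=\frac\varepsilon\Gamma,\quad\alpha=\frac{\lambda\nu^4M_0^2}{2048H^2}.$$
Then (4) holds. Condition (5) holds for every $M\ge M_0$, because $H+M\le2HM/M_0$. The error at stage 0 is zero, so it is $(M,0)$-slow for every $M$.

*Stability.* At time 0 we have $e^0=y^0-u^0=-\mathcal T_h(0)$. Apply Proposition 3 successively for $h=1,\dots,H$, with $t_0=k=0$ and $D=1$, starting from $M=16/(\sqrt\lambda\nu^2)$. It follows that $\theta_h^t-\theta_h^*$, $y^t$ and $u^t$ have norm at most
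$$D_0=16\Gamma/(\sqrt\lambda\nu^2)$$
at all stages and times.

*Convergence.* Apply Proposition 3 successively again, now starting from $M=M_0$, with
$$D=2D_0,\qquad k=\Big\lceil\frac1b\log\frac{32D_0}{\sqrt\lambda\,\nu^2M_0}\Big\rceil,\qquad t_0=2(h-1)k.$$
For $t\ge2Hk$, every error is at most $\Gamma M_0=\varepsilon$. Since $\nu^{-4}\le16H^2$ and $\Gamma\le\exp(2048\beta^2\lambda^{-3}H+1/8)$, this proves (7).

*Larger ratios.* Now let $\beta>\lambda^{3/2}/128$. Put $X_h^t=\mathbb E\|\theta_h^t-\theta_h^*\|^2$ and $\tilde X_h^t=\mathbb E\|w_h^t-\theta_h^*\|^2$. Proposition 2 with $\vartheta=\theta_h^*$, and convexity, give
$$X_h^{t+1}\le(1-\alpha\lambda)X_h^t+3\alpha\tilde X_{h-1}^t+2\alpha^2H^2,\qquad\tilde X_h^{t+1}\le(1-\beta\alpha)\tilde X_h^t+\beta\alpha X_h^t.$$
For $\beta=\infty$, the second inequality is replaced by $\tilde X=X$.

Let $\delta=\alpha\min(\lambda,\beta)/2$ and $S_t=H^2((1-\delta)^t+\alpha)$. We claim that
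$$X_h^t\le(16/\lambda)^hS_t,\qquad\tilde X_h^t\le2(16/\lambda)^hS_t.$$
This holds at $t=0$ by Proposition 1. The two recursions multiply these bounds by at most $1-\alpha\lambda/2$ and $1-\alpha\beta/2$, while $S_{t+1}\ge(1-\delta)S_t$. The claim follows by induction.

Take $\alpha=\varepsilon^2(\lambda/16)^H/(2H^2)$. Then $X_h^t\le\varepsilon^2$ for $t\ge\delta^{-1}\log(1/\alpha)$. This has the stated form, because $\bar\beta\ge\lambda^{3/2}/128$. ∎

## 5 A Hard Example and the Lower Bound

We now exhibit an MDP in which each stage slightly amplifies the oscillations it receives from the stage below. The same mechanism is known in the control of vehicle platoons as string instability [15].

### 5.1 The MDP

Let $H\ge3$. There are seven states and nine state-action pairs. The states $1,2,3$ form a ring. The features and sampling weights are the same at all stages.

| Pair | Next state | Reward | $\mu$ |
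|---|---|---|---|
| root, safe | goal | $0$ | $0.1$ |
| root, risky | gate | $1/2$ | $0.1$ |
| gate, enter | 1 | fair $\pm1$ | $0.1$ |
| gate, leave | null | $0$ | $0.1$ |
| goal | goal | $1$ if $h=1$, otherwise $0$ | $0.1$ |
| null | null | $0$ | $0.1$ |
| 1 | 2 | fair $\pm1$ | $0.1$ |
| 2 | 3 | fair $\pm1$ | $0.2$ |
| 3 | 1 | fair $\pm1$ | $0.1$ |

The first six pairs have the first six coordinate vectors of $\mathbb R^9$ as features. In the remaining coordinates, the ring states have features $(1,0,0)$, $(\frac35,\frac45,0)$ and $(0,0,1)$.

The features form a basis, so Assumption 2 holds. Assumption 1 holds with $\lambda=1/25$. At the root, $Q_H^*$ equals $1$ for the safe action and $1/2$ for the risky one.

Let $q_h^t,p_h^t\in\mathbb R^3$ be the values that $\theta_h^t$ and $w_h^t$ assign to the ring. Draw a reward sign $\xi_h^t(i)$ for each ring state, whether or not it is sampled. Then
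$$q_h^{t+1}=q_h^t+\alpha_tK\hat W_h^t(\xi_h^t+Pp_{h-1}^t-q_h^t),\qquad p_h^{t+1}=p_h^t+\beta\alpha_t(q_h^t-p_h^t).\tag{8}$$
Here $(Pp)(i)=p(i+1)$ cyclically, $K$ is the Gram matrix of the ring features, and $\hat W_h^t$ is the diagonal matrix of their sampling weights. Its mean is $W=\mathrm{diag}(1,2,1)/10$.

Put $G=KW$ and $B=G^{-1}$. The matrix $G$ is self-adjoint in the inner product weighted by $W$, with eigenvalues in $[1/25,8/25]$. The diagonal of $B$ is positive. Its only nonzero off-diagonal entries are $B_{12}=-75/8$ and $B_{21}=-75/16$.

For $z\in\mathbb C$, define $A(z)=A_0+zA_1$ by
$$A(z)(q,p)=\big(G(zPp-q),\ \beta(q-p)\big).$$
If $\beta=\infty$, we identify $p$ with $q$, keep only the first component, and read $1/\beta$ as $0$. In both cases, when $\operatorname{Re}\sigma\ge0$, the equation $A(z)(q,p)=\sigma(q,p)$ is equivalent to
$$q=(1+\sigma/\beta)p,\qquad(I+\sigma B)p=\kappa Pp,\qquad\text{where }\kappa=\frac z{1+\sigma/\beta}.\tag{9}$$

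### 5.2 Amplification of the reward noise

**Lemma 2.** *There is an absolute constant $c_1>0$ such that the following hold for every $\beta$.*

1. *For every $r\in[e^{-c_1\bar\beta^2},1)$, there is a $z$ with $|z|=r$ such that $A(z)$ has an eigenvalue with positive real part.*
2. *There is a $\varrho\in(0,e^{-c_1\bar\beta^2}]$ such that all eigenvalues of $A(z)$ have nonpositive real part when $|z|\le\varrho$. For some $z_*$ with $|z_*|=\varrho$, the matrix $A(z_*)$ has an eigenvalue $\sigma_*$ with zero real part. It has an eigenvector $v_*=(q_*,p_*)$ with $p_*(3)=1$ and $\|v_*\|\le C$.*

*Proof.* 1. Let $\zeta=e^{-2\pi\mathrm i/3}$ and $v=(1,\zeta,\zeta^2)/\sqrt3$. The matrix $P$ is unitary with simple eigenvalues, and $Pv=\zeta v$. So for small $\sigma$, the matrix $P^{-1}(I+\sigma B)$ has an analytic eigenvalue
$$\kappa(\sigma)=\zeta^{-1}\big(1+\chi\sigma+O(|\sigma|^2)\big),\qquad\chi=\bar v^\top Bv.$$
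We have $\operatorname{Im}\chi=(B_{12}-B_{21})\operatorname{Im}\zeta/3>0$. By (9), every small $\sigma$ with $\operatorname{Re}\sigma\ge0$ is an eigenvalue of $A(z(\sigma))$, where $z(\sigma)=(1+\sigma/\beta)\kappa(\sigma)$.

Take $\sigma_1=\delta^2\bar\beta^3+\mathrm i\delta\bar\beta^2$. Then
$$\log|z(\sigma_1)|\le\frac{\operatorname{Re}\sigma_1}\beta+\frac{|\sigma_1|^2}{2\beta^2}+\operatorname{Re}(\chi\sigma_1)+C|\sigma_1|^2\le-\delta\bar\beta^2\operatorname{Im}\chi+C\delta^2\bar\beta^2.$$
For a small absolute $\delta>0$, this is at most $-c_1\bar\beta^2$. Since $|z(0)|=1$, continuity gives $|z(x\sigma_1)|=r$ for some $x\in(0,1]$.

2. Consider the $z$ in the closed unit disc for which $A(z)$ has an eigenvalue with nonnegative real part. They form a compact set, which is nonempty by part 1. It omits $0$, because $A(0)$ has negative eigenvalues. Let $z_*$ be an element of least modulus $\varrho$. Continuity of eigenvalues gives the claims about real parts.

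The eigenvalues of $A(z)$ for $|z|\le1$ are bounded by an absolute constant $C$. Consider the compact set, independent of $\beta$, of triples $(\sigma,\kappa,p)$ with
$$\operatorname{Re}\sigma\ge0,\quad|\sigma|\le C,\quad|\kappa|\le1,\quad\|p\|=1,\quad(I+\sigma B)p=\kappa Pp.$$
On this set $\kappa\ne0$, since $I+\sigma B$ is invertible. Also $p(3)\neq0$: otherwise the third row gives $p(1)=0$, and then the second gives $p(2)=0$. Thus $|\kappa|$ and $|p(3)|$ are bounded below by an absolute constant.

By (9), the eigenvector for $\sigma_*$, scaled so that $\|p\|=1$, yields such a triple, and $\|q\|=\varrho/|\kappa|\le C$. Dividing by $p(3)$ gives $v_*$. ∎

The quantity $\operatorname{Im}\chi$ would vanish if the features were orthogonal. It would also vanish if the ring were sampled from its stationary distribution. The example therefore uses all three parts of the deadly triad.

For $L\ge1$, define a block matrix $\mathcal A$ by
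$$(\mathcal AY)_k=A_0Y_k+\varrho A_1Y_{k+1},\qquad0\le k<L,\quad Y_L=0.$$

**Lemma 3.** *Let $\Pi=\prod_j(I+\alpha_j\mathcal A)$ be a finite product with $\sum_j\alpha_j=\tau$. Then*
$$\|\Pi\|\le C\,100^Le^{-\bar\beta\tau/50}.$$
*If $\sum_j\alpha_j^2\le1$, then also $\|\Pi\|\le CL(1+\tau)^5$.*

*Proof.* Let $\Pi(z)=\prod_j(I+\alpha_jA(z))$. The matrix $\Pi$ is block upper triangular, and its block $(k,k+i)$ is $\varrho^i$ times the coefficient of $z^i$ in $\Pi(z)$. By Cauchy's estimate, for any $r>0$,
$$\|\Pi\|\le\sum_{i<L}(\varrho/r)^i\max_{|z|=r}\|\Pi(z)\|.$$

For the first claim, take $r=1/100$. We have $\|I-\alpha G\|_W\le1-\alpha/25$ and $\|GP\|_W\le1$. Hence $I+\alpha A(z)$ has operator norm at most $1-\alpha\bar\beta/50$ with respect to $\max(2\|q\|_W,\|p\|_W)$.

For the second claim, take $r=\varrho$ and put $A(z)$ in Schur form. Its diagonal entries $\sigma$ are bounded and have $\operatorname{Re}\sigma\le0$, so $|1+\alpha\sigma|\le e^{C\alpha^2}$. Let $N$ be the entrywise absolute value of its strictly upper triangular part. In this basis, $\Pi(z)$ is bounded entrywise by $e^{C\sum_j\alpha_j^2}e^{\tau N}$. Finally, $\|N\|\le C$ and $N^6=0$. ∎

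Put $\tau_t=\sum_{j<t}\alpha_j$ and $\tau_*=H/(2\bar\beta)$. Let $Z^t$ be the value that $w_{H-1}^t$ assigns to (gate, enter).

**Proposition 4.** *Let $H\ge C$, $t\le c\,e^{c\bar\beta^2H}$ and $\tau_t\ge\tau_*$. Then $\mathbb E(Z^t)^+\ge25$ under both sampling schemes. Moreover, $\mathbb P(Z^t\ge200)\ge1/8$ if sampling is synchronous, or if all $\alpha_j\le H^{-41}$.*

*Proof.* The pair (gate, enter) has the same update rule as ring state 3. So $Z^t$ has the law of $p_{H-1}^t(3)$, and we identify the two. By (8), $Z^t=F^\top\xi$, where $\xi$ collects all the signs and $F$ depends only on the sampling weights. We bound $\|F\|$ from below by running (8) with artificial complex rewards $\tilde\xi$.

Let $L=\lfloor H/1000\rfloor$. Choose $t_0$ with $\tau_t-\tau_{t_0}\in[\tau_*,\tau_*+1]$. Put $\psi_j=\prod_{i=j}^{t-1}(1+\alpha_i\sigma_*)^{-1}$, so that $|\psi_j|\le1$. Set
$$\tilde\xi_{H-L}^j=z_*^L\psi_jPp_*\qquad(t_0\le j<t),$$
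and let all other artificial rewards be zero. Then $\|\tilde\xi\|\le C\sqrt t\,\varrho^L$.

In the artificial run, the stages below $H-L$ stay at zero. For $0\le k<L$, let $Y_k^j$ be $\varrho^{-k}$ times the state $(q,p)$ of stage $H-1-k$ at time $j$. Then $Y^{t_0}=0$ and
$$\mathbb EY^{j+1}=(I+\alpha_j\mathcal A)\,\mathbb EY^j+\alpha_j\iota^j,$$
where the only nonzero block of $\iota^j$ is the last one, equal to $\varrho^{1-L}z_*^L\psi_jA_1v_*$.

Since $A(z_*)v_*=\sigma_*v_*$, the sequence $\bar Y_k^j=(z_*/\varrho)^k\psi_jv_*$ solves the same recursion. Therefore
$$\mathbb EY^j=\bar Y^j-\prod_{i=t_0}^{j-1}(I+\alpha_i\mathcal A)\,\bar Y^{t_0},\qquad\|\bar Y^j\|\le C\sqrt L.\tag{10}$$
At $j=t$, Lemma 3 bounds the norm of the product by $Ce^{-H/200}$. The coordinate $p(3)$ of $\bar Y_0^t$ equals 1. So for large $H$,
$$|\mathbb E[F^\top\tilde\xi]-1|\le1/4.$$
Under synchronous sampling $F$ is deterministic, and $|F^\top\tilde\xi|\ge1/2$.

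Now consider single-sample sampling with $\alpha_j\le H^{-41}$. For small $c$, the inequalities $1\le t\le ce^{c\bar\beta^2H}$ force $\bar\beta^2H\ge1$. Thus $\tau_*\le H^{3/2}$ and $\sum_{j=t_0}^{t-1}\alpha_j^2\le H^{-39}$. By Lemma 3, all partial products in this time window have norm at most $H^9$. By (10), $\|\mathbb EY^j\|\le H^{10}$.

The deviation $\Delta^j=Y^j-\mathbb EY^j$ satisfies
$$\Delta^{j+1}=(I+\alpha_j\mathcal A)\Delta^j+\alpha_jm^j,$$
where the $m^j$ are martingale differences with $\|m^j\|\le C(1+\|Y^j\|)$. By orthogonality, $S=\max_{t_0\le j\le t}\mathbb E\|\Delta^j\|^2$ obeys
$$S\le CH^{18}H^{-39}(H^{20}+S).$$
Hence $S\le C/H$. Chebyshev's inequality gives $|F^\top\tilde\xi|\ge1/2$ with probability at least $9/10$.

In both cases, on the event $|F^\top\tilde\xi|\ge1/2$ we have
$$\|F\|\ge\frac{e^{c_1\bar\beta^2L}}{C\sqrt t}\ge800,$$
provided $c$ is small enough. Given $F$, the variable $Z^t$ is symmetric, with second moment $\|F\|^2$ and fourth moment at most $3\|F\|^4$. The Paley–Zygmund inequality gives
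$$\mathbb P(Z^t\ge\|F\|/4\mid F)\ge\tfrac12\cdot\tfrac13\big(\tfrac{15}{16}\big)^2=\tfrac{75}{512}.$$
Since $\frac9{10}\cdot\frac{75}{512}>\frac18$, the probability bound follows.

Under synchronous sampling this gives $\mathbb E(Z^t)^+\ge25$. Under single-sample sampling with arbitrary step-sizes, $\mathbb E[Z^t\mid\xi]$ is the synchronous iterate, by linearity of (8). Jensen's inequality then gives the same bound. ∎

### 5.3 Results

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Run Algorithm 1 on the above MDP with any $\beta$, any step-sizes, any averaging weights, and*
$$T\le c\exp(c\bar\beta^2H).$$

1. *Under both sampling schemes, $\mathbb E\,\mathrm{Err}\ge1/4$.*
2. *Under synchronous sampling, with probability at least $1/10$, the risky action is greedy for $\hat\theta$ and $\mathrm{Err}\ge1/4$.*
3. *Under single-sample sampling with all $\alpha_t\le H^{-41}$, $\mathbb P(\mathrm{Err}\ge1/4)\ge1/20$.*

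*Proof.* The claims are trivial for $T=0$. By decreasing $c$, we may therefore assume that $H$ is large.

Let $U^t\in[0,1]$ be the value that $w_{H-1}^t$ assigns to the goal. Put $S_t=\prod_{j<t}(1+\bar\beta\alpha_j)$. The mean target value of the goal at stage $h$ is at most $2^{-h}S_t$, and its mean value under $\theta_h^t$ is at most $2^{1-h}S_t$. Both bounds follow by induction on $t$, because the updates are convex combinations and the final reward acts as a value 1 at stage 0.

Let $J=\{j<T:\tau_j\ge\tau_*\}$. For $j<T$ outside $J$, we obtain
$$\mathbb EU^j\le2^{1-H}e^{H/2}\le1/100.\tag{11}$$

The values of null and of (gate, leave) remain zero. So the output values at the root are
$$\hat Q(\text{risky})=\sum_{j<T}\pi_j\big(\tfrac12+(Z^j)^+\big),\qquad\hat Q(\text{safe})=\sum_{j<T}\pi_j'U^j.$$
The vectors $\pi$ and $\pi'$ are nonnegative, have sums at most 1, and have the same law. They depend only on the sampling at stage $H$, so they are independent of $(Z^j,U^j)_j$. Under synchronous sampling they are deterministic and equal. Note also that
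$$2\,\mathrm{Err}\ge\tfrac12+\hat Q(\text{risky})-\hat Q(\text{safe}).\tag{12}$$

By (11) and Proposition 4, $\frac12+\mathbb E(Z^j)^+-\mathbb EU^j>0$ for every $j<T$. Taking expectations in (12) proves part 1.

For parts 2 and 3, condition on $\pi$ and let $\pi(J)=\sum_{j\in J}\pi_j$. If $\pi(J)>0$, consider the fraction of this weight carried by indices with $Z^j\ge200$. Its mean is at least $1/8$, so it is at least $1/40$ with probability at least $1/10$. Hence, in every case,
$$\mathbb P\Big(\sum_{j\in J}\pi_j(Z^j)^+\ge5\pi(J)\ \Big|\ \pi\Big)\ge\frac1{10}.\tag{13}$$
Under synchronous sampling $U^j$ is deterministic. On the event in (13), inequality (11) then gives $\hat Q(\text{risky})\ge\hat Q(\text{safe})$, strictly unless $\pi=0$. Together with (12), this proves part 2.

For part 3, suppose first that $\mathbb P(\pi(J)\ge1/2)\ge1/2$. By (13), $\hat Q(\text{risky})\ge5/2$ with probability at least $1/20$.

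Otherwise $\mathbb P(\pi'(J)<1/2)>1/2$. By (11) and Markov's inequality, $\sum_{j\notin J}\pi_j'U^j$ exceeds $1/4$ with probability at most $1/25$. Thus $\hat Q(\text{safe})\le3/4$ with probability at least $1/2-1/25$. ∎

Without a target network, the step-size restriction in part 3 can be traded for conditioning. Multiply all features except that of null by $H^{-21}$. This multiplies the effective step-sizes by $H^{-42}$. Part 3 then holds for all $\alpha_t\in[0,1]$, on an instance with $1/\lambda$ polynomial in $H$.

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Fix $\lambda\le1/25$, $\varepsilon<1/4$ and either sampling scheme. For an instance satisfying Assumptions 1 and 2, consider the least $T$ for which some step-sizes and weights achieve $\mathbb E\,\mathrm{Err}\le\varepsilon$. Let $T^*(H,\beta)$ be its supremum over instances of horizon $H\ge3$. Then*
$$c\,e^{c\bar\beta^2H}\ \le\ T^*(H,\beta)\ \le\ \frac{C_\lambda H^5\log(2H/\varepsilon)}{\bar\beta\,\varepsilon^2}\,e^{C_\lambda\bar\beta^2H}.$$
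*In particular, $T^*(H,\infty)=e^{\Theta(H)}$. For $\beta\ge1/\mathrm{poly}(H)$, $T^*$ is polynomial in $H$ if and only if $\beta=O(\sqrt{(\log H)/H})$.*

## 6 Application to Discounted Problems

### 6.1 Formulation

Consider a stationary MDP with discount factor $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. There is one feature map, one sampling distribution and one pair $(\theta,w)$. Assumptions 1 and 2 are read without stage indices.

Discounted Q-learning with a soft target is (1)–(2) with $\gamma w^t$ in place of $w_{h-1}^t$. The map $w\mapsto\mathcal T(\gamma w)$ is a $\gamma$-contraction in $|\cdot|$. Its fixed point $\theta^*$ represents $Q^*$ and satisfies $|\theta^*|\le H$.

### 6.2 The stable range of the ratio

**Theorem 4.**

1. *Let $\beta\le\lambda^{3/2}\sqrt{1-\gamma}/128$ and $\varepsilon\in(0,1]$. There is a constant step-size such that $[\![\theta^t-\theta^*]\!]\le\varepsilon$ for all*
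$$t\ge\frac{CH^5\log^2(2H/(\lambda\varepsilon))}{\beta\lambda\varepsilon^2}.$$
2. *Let $\bar\beta\ge C\sqrt{1-\gamma}$. There is an instance satisfying both assumptions, with $d=6$ and $\lambda=1/25$, on which $\|\mathbb E\theta^t\|+\|\mathbb Ew^t\|\to\infty$ whenever $\sum_t\alpha_t=\infty$. Under synchronous sampling, its iterates are deterministic.*

*Proof.* 1. Take $\nu=1/(2\sqrt H)$ and $M_0=\varepsilon/2$, and define $\alpha$ as in the first case of the proof of Theorem 1. Then (4) holds, and (5) holds for all $M\ge M_0$.

Apart from its stated hypotheses, Proposition 3 uses only that $w_{h-1}^t$ is $\mathcal F_t$-measurable and that $|\theta^*_{h-1}|\le H-1$. It therefore applies with $\gamma w^t$ and $\gamma\theta^*$ in these roles. Subject to (5) and (6) at level $\gamma M$, it turns a slowness constant $M$ for the input error into
$$\gamma(1+\nu^2/2)M\le\big(1-\tfrac1{2H}\big)M.\tag{14}$$

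To prove stability, unroll the loop. Let copy 0 have $w\equiv0$. Let copy $n\ge1$ run the algorithm on the same samples, but bootstrap from the target of copy $n-1$. By induction, copy $n$ agrees with the actual iterates up to time $n$.

Put $D_0=128H/\sqrt\lambda$. The error of copy 0 is $(D_0,0)$-slow. Proposition 3, with $k=0$ and $D=1$, passes this property to every copy. So the actual error $w-\theta^*$ is $(D_0,0)$-slow, and $[\![\theta^t-\theta^*]\!]\le D_0$ for all $t$.

Now apply Proposition 3 repeatedly to the actual iterates, with $D=2D_0$ and $k$ given by the formula in the proof of Theorem 1. While $M\ge\varepsilon$, each $2k$ further iterations reduce $M$ as in (14). Thus $O(H\log(D_0/\varepsilon))$ rounds suffice, which gives the stated bound.

2. For large $C$ we have $\gamma\ge e^{-c_1\bar\beta^2}$. By Lemma 2, there is a $z$ with $|z|=\gamma$ such that $A(z)$ has an eigenvalue $\sigma$ with $\operatorname{Re}\sigma>0$. By continuity, we may take $z=\gamma e^{2\pi\mathrm ij/n}$ for integers $j$ and $n\ge3$.

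Take states $(i,k)\in\{1,2,3\}\times\mathbb Z_n$, each with a single action leading to $(i+1,k+j)$. Sample $k$ uniformly, and independently sample $i$ with probabilities $(\frac14,\frac12,\frac14)$. With $\phi(i)\in\mathbb R^3$ the ring features of Section 5, use the features
$$\sqrt{4/5}\ \phi(i)\otimes\big(\cos(2\pi k/n),\ \sin(2\pi k/n)\big).$$
Assumption 1 holds with $\lambda=1/25$. The representable functions are $\operatorname{Re}(q(i)e^{2\pi\mathrm ik/n})$ for $q\in\mathbb C^3$, and a discounted transition maps $q$ to $zPq$.

Choose a small $q^*\in\mathbb C^3$, and let the deterministic reward be the function represented by $(I-zP)q^*$. Then Assumption 2 holds and $q^*$ represents $Q^*$. Averaging (1) over $k$ shows that the mean error is multiplied by $I+\alpha_tA(z)$ at each step. It starts at $-(q^*,q^*)$.

For finite $\beta$, let $(\ell_1,\ell_2)$ be a left eigenvector for $\sigma$. Then $\beta\ell_2=\ell_1(G+\sigma I)$. Hence $\ell_1\ne0$ and
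$$\beta(\ell_1+\ell_2)=\ell_1\big(G+(\sigma+\beta)I\big)\ne0.$$
So we can choose $q^*$ such that the initial error has nonzero pairing with this eigenvector. For $\beta=\infty$ such a choice is immediate. The modulus of the pairing grows by the factor $\prod_t|1+\alpha_t\sigma|\ge\prod_t(1+\alpha_t\operatorname{Re}\sigma)$, which tends to infinity. ∎

## 7 Conclusions and Future Work

Giving each stage its own weights removes the feedback loop from Q-learning, but the deadly triad can still make the sample complexity exponential in the horizon. A soft target reduces the exponent to order $\beta^2H$, and this order is exact. In discounted problems, the same effect sets the stability threshold at $\beta\asymp\sqrt{1-\gamma}$.

We have not optimised the polynomial factors or the dependence on $\lambda$. For single-sample updates with large step-sizes and fixed $\lambda$, our lower bound is in expectation only. Data-dependent step-sizes, stage-dependent step-sizes (which can imitate frozen targets), and data collected by a changing behaviour policy remain to be studied.
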